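# On the exact rate of convergence of sampling-based decomposition algorithms for multistage stochastic linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term in the error of SDDP, and of variants that use sampled cuts or skip cuts, on an individual $T$-stage stochastic linear program. The state has dimension $n\ge3$. The right-hand sides are bounded, stagewise independent and continuously distributed, subject to a bounded-variation condition. The optimal policy is unique, and for sampled cuts also nondegenerate. After $K$ iterations, $K^{2/n}$ times the error of the lower bound converges in mean to a constant given by an explicit backward recursion. The expected error of the policies, averaged over the iterations, is $o(K^{-2/n})$. Whenever the constant is positive, SDDP asymptotically uses at least $(T-1)/4$ times as many cuts as a suitable problem-dependent schedule. No nested Benders method that retains its cuts improves on that schedule by a factor of two.

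**Keywords:** Multistage stochastic programming, SDDP, sampled cuts, rate of convergence, Poisson approximation.

## 1 Introduction

Stochastic dual dynamic programming (SDDP) [10] approximates the cost-to-go functions of a multistage stochastic linear program by cuts computed along simulated trajectories. Linowsky and Philpott [9] placed it in a class of algorithms with two further freedoms. A cut may be assembled from stored dual solutions after solving the next stage for a single outcome, as in CUPPS [3]. Cuts may also be skipped at some of the visited states, as in ReSa [6]. Their paper, and that of Philpott and Guan [11], concern almost sure convergence. They leave open how fast the algorithms converge, and so what is gained or lost by either freedom.

Later work has given worst-case bounds. Lan [7], Zhang and Sun [15], and Forcier and Leclère [5] bound the number of iterations in terms of Lipschitz constants and diameters, and [15] also constructs hard instances. Leclère [8] shows that, with random sampling and uniformly bounded data, the expected number of iterations with gap above $T\delta$ is $O(T\delta^{-(n+1)})$. Such bounds do not say what the error is on a given problem, and they cannot rank two algorithms on it.

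Here we compute the error to first order. Since finite distributions lead to finite termination [11], we work with continuous distributions. Under the assumptions of section 2, which include $n\ge3$ and uniqueness of the optimal policy, we prove the following.

1. The lower bound has error $(\mathcal E+o(1))K^{-2/n}$, with an explicit deterministic constant $\mathcal E$. The constant is positive exactly when, at some stage, the optimal state has positive density on a set of positive volume where the cost-to-go has a nonsingular Hessian.
2. The average expected error of the policies is $o(K^{-2/n})$. When $\mathcal E>0$, the gap between the bounds is therefore due almost entirely to the lower bound.
3. For nondegenerate problems, cuts based on one outcome per stage obey the same law, with the density of the optimal state split according to the optimal basis. If the state determines the basis, nothing is lost to first order.
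4. On every problem with $\mathcal E>0$, SDDP asymptotically needs at least $(T-1)/4$ times as many cuts as a well-chosen schedule. That schedule is within a factor of two of the best placement of nested Benders cuts.

The static counterparts of item 1 are Zador's formula for random quantization [14] and the formulas for random polytopes of Schütt and Werner [13] and Böröczky and Reitzner [2]. We borrow from this literature the local volume computation, the optimization of the sampling density, and the comparison with balls that gives lower bounds. Poisson limits for Bellman operators with sampled actions are studied in [4]. Our setting has two additional difficulties: the trial points depend on all earlier cuts, and each cut inherits from later stages an error of the same order as the one being measured. The harm done by old cuts is known in practice, and motivates the recomputation of cuts in [1].

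Section 2 describes the problem, the algorithms and the recursion for $\mathcal E$. Section 3 proves the limit theorem by induction on the stages. Section 4 uses it to compare algorithms.

## 2 Multistage decomposition

At stage $t=1,\dots,T$ we choose $x_t\ge0$, at cost $c_t^\top x_t$, subject to
$$A_tx_t=\omega_t-B_{t-1}y_{t-1}.$$
The state passed on is $y_t=M_tx_t\in\mathbb R^n$. The matrix $A_t$ has full row rank $m_t$. The vector $\omega_1$ is deterministic, and $y_0$, $B_0$, $B_T$ and $M_T$ are zero. Throughout,
$$n\ge3,\qquad p=n/2,\qquad \theta=p/(p+1).$$
Let $P_{t,y}$ be the law of $\omega_t-B_{t-1}y$. With $V_T=0$, the stage problems $[LP_t]$ are
$$Q_t(b)=\min\{c_t^\top x+V_t(M_tx): A_tx=b,\ x\ge0\},\qquad V_{t-1}(y)=\int Q_t\,dP_{t,y}.$$
The optimal value is $v^*=Q_1(\omega_1)$. The following assumptions are in force throughout.

**A.1** The only random data are the vectors $\omega_t$.

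**A.2** Each $\omega_t$ is bounded, and the total variation distance between $P_{t,y}$ and $P_{t,y'}$ is at most $\Lambda|y-y'|$.

**A.3** The vectors $\omega_2,\dots,\omega_T$ are independent.

**A.4** Every reachable state and every outcome in the support of $\omega_t$ give a nonempty bounded feasible region.

**A.5** Along an optimal trajectory, each $[LP_t]$ almost surely has a unique solution.

For sampled cuts only, we add:

**A.6** For $1<t<T$, this solution almost surely has at least $m_t$ positive components.

Assumption A.2 replaces the finite distributions of [9]. It holds if the components of $\omega_t$ in the rows where the state enters have a joint density of bounded variation and are independent of the other components. Uniform inflows to a system of reservoirs are an example.

Assumption A.5 holds for almost every $(c_1,\dots,c_T)$. Indeed, $v^*$ is concave in this vector, and each optimal policy gives a supergradient $(\mathbb Ex_t)_t$. At the first stage where uniqueness fails, maximizing and minimizing a suitable coordinate among the solutions gives two different supergradients.

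It is convenient to make all value functions finite everywhere. Choose $h_t$ such that, for every $c$, the extreme points of $\{\pi:A_t^\top\pi\le c\}$ have norm at most $h_t|c|$. Put $L_{T+1}=0$ and $L_t=h_t(|c_t|+\|M_t\|\|B_t\|L_{t+1})$. For a convex function $\varphi$ with Lipschitz constant $\|B_t\|L_{t+1}$, define
$$\mathcal T_t\varphi(b)=\inf_{x\ge0}\{c_t^\top x+\varphi(M_tx)+L_t|A_tx-b|\}.$$
Suppose that $l\le\varphi$ is affine with slope $g$, that $|\pi|\le L_t$, and that $d=c_t+M_t^\top g-A_t^\top\pi\ge0$. With $\Pi(b)=\pi^\top b+l(0)$ we have
$$c_t^\top x+l(M_tx)=\Pi(A_tx)+d^\top x, \tag{1}$$
so $\Pi\le\mathcal T_t\varphi$ everywhere. When $b$ is feasible, the optimality conditions provide a tangent $l$ and an extreme point $\pi$ for which $\Pi(b)$ is the constrained minimum. The penalty is therefore exact, and $\mathcal T_t\varphi$ is finite, convex and $L_t$-Lipschitz. From now on $Q_t=\mathcal T_tV_t$, which changes nothing at reachable states.

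Write $\Delta_t(y,y')=V_t(y')+V_t(2y-y')-2V_t(y)$.

**Lemma 1** *There is $D>0$ such that $\Delta_t(y,y')\le D|y-y'|^2$ and $\nabla V_t$ is $D$-Lipschitz. If $l\le V_t$ is affine with slope $g$, then*
$$|g-\nabla V_t(y)|^2\le2D\,(V_t-l)(y), \tag{2}$$
$$(V_t-l)(y')=\Delta_t(y,y')+2(V_t-l)(y)-(V_t-l)(2y-y'). \tag{3}$$

**Proof:** For $t<T$,
$$\Delta_t(y,y+h)=\int[Q_{t+1}(b-B_th)-Q_{t+1}(b)]\,(P_{t+1,y}-P_{t+1,y-h})(db).$$
By A.2 this is at most $2\Lambda L_{t+1}\|B_t\||h|^2$. For large $D$, both $V_t$ and $D|\cdot|^2/2-V_t$ are therefore convex, so $\nabla V_t$ is $D$-Lipschitz. Evaluating $V_t-l\ge0$ at $y+(g-\nabla V_t(y))/D$ gives (2). Equation (3) holds because $l$ is affine. □

In particular, the Hessian $H_t$ of $V_t$ exists almost everywhere and is bounded.

### 2.1 A class of sampling algorithms

Let $V_t^k$ be the maximum of the cuts for $V_t$ after $k$ iterations. The problem $[AP_t^k]$ is $[LP_t]$ with $V_t^k$ in place of $V_t$, and its value function is $C_t^k=\mathcal T_tV_t^k$. The lower bound is $v^k=C_1^k(\omega_1)$.

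An extreme-point dual solution of $[AP_t^k]$ consists of a vector $\pi$ with $|\pi|\le L_t$ and weights that form a convex combination $\hat l$ of the cuts. As in (1), it defines a slack vector $d$ and an affine function $\Pi\le C_t^k$.

**Definition 2 (Full and partial sampling)** Under *full sampling* put $G_t^k=C_t^k$. Under *partial sampling* let $G_t^k$ be the maximum of the functions $\Pi$ stored at stage $t$ up to iteration $k$. In both cases put $W_{t-1}^k(y)=\int G_t^k\,dP_{t,y}$. A *cut at $y$* is an affine function $l$ with
$$l\le W_t^k,\qquad l(y)\ge W_t^k(y)-\iota K^{-2/n}. \tag{4}$$
Here $K$ is the total number of iterations, and $\iota=\iota_K\in[0,1]$ tends to zero.

With $\iota=0$ these are the cuts of SDDP and the sampled cuts of [9], respectively. The tolerance allows the integral to be replaced by a finite sum. One may use any finite distribution on the support of $\omega_{t+1}$ within Wasserstein distance $\delta=o(K^{-2/n})$ of its law, and lower the resulting cut by $L_{t+1}\delta$.

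**Definition 3 (Schedule)** A *schedule* consists of step functions $\lambda_t:[0,1]\to(0,1]$ and continuous functions $w_t:\mathbb R^n\to(0,1]$, not depending on $K$, such that $\lambda_tw_t\ge\lambda_0$ for some $\lambda_0>0$. We take $\lambda_T=w_T=1$.

**Scheduled Benders decomposition**

**Step 0: (Initialisation)** Perform Step 2 along a fixed feasible trajectory, updating every stage. Set $k=1$.

**Step 1: (Forward pass)** Draw a new independent scenario $\omega^k$. For $t=1,\dots,T$, solve $[AP_t^{k-1}]$ with right-hand side $b_t^k=\omega_t^k-B_{t-1}y_{t-1}^k$ to obtain $x_t^k$ and $y_t^k$.

**Step 2: (Backward pass)** For $t=T,\dots,1$, draw an independent uniform number $\xi_t^k\in[0,1]$. If $\xi_t^k\le\lambda_t(k/K)w_t(y_t^k)$, *update* stage $t$ as follows.

- If $t<T$, add a cut $l_t^k$ at $y_t^k$.
- Under partial sampling, then solve $[AP_t^k]$ at $b_t^k$ and store the function $\Pi$ of an optimal extreme-point dual solution.

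**Step 3:** If $k<K$, increase $k$ by one and return to Step 1.

Ties may be broken by any measurable rule that does not use later random draws. We put $V_T^k=W_T^k=l_T^k=0$. By induction, all the approximations are nondecreasing in $k$, and
$$V_t^k\le W_t^k\le V_t,\qquad G_t^k\le C_t^k\le Q_t,\qquad W_0^k=v^k.$$

### 2.2 The error recursion

Let $(b_t^*,x_t^*,y_t^*)$ be the optimal trajectory. Denote the law of $b_t^*$ by $\nu_t$, the law of $y_t^*$ by $\mu_t$, and the density of the absolutely continuous part of $\mu_t$ by $f_t$. For $\nu_t$-almost every $b$, let $x_t(b)$ be the solution of $[LP_t]$, and put $y_t(b)=M_tx_t(b)$. Since $\nu_t=\int P_{t,y}\,\mu_{t-1}(dy)$, assumption A.2 gives $P_{t,y}\ll\nu_t$ for all $y$ in the support of $\mu_{t-1}$.

A *circuit* of $A_t$ is a nonzero null vector with minimal support. Up to scaling there are finitely many circuits, and every edge of a feasible region is parallel to one. If $v$ is a circuit with $M_tv\ne0$, the Lipschitz function $(c_t+M_t^\top\nabla V_t(y))^\top v$ has nonzero gradient wherever $H_t$ is nonsingular. Its zeros there form a Lebesgue null set.

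**Definition 4 (Regular points)** Start from the set where $f_t>0$ and $H_t$ is positive definite. Remove the null sets just described and a null set carrying the singular part of $\mu_t$. Call the resulting Borel set $S_t$. A right-hand side $b$ is *regular* if $y_t(b)\in S_t$.

At a regular right-hand side, small errors in the cuts do not affect the decision.

**Lemma 5** *For almost every regular $b$ there is $\varrho(b)>0$ with the following property. If $|g-\nabla V_t(y_t(b))|<\varrho(b)$, then $x_t(b)$ is the only minimizer of $(c_t+M_t^\top g)^\top x$ over the feasible region. Under A.6, $x_t(b)$ has exactly $m_t$ positive components, and the optimal dual slack of this linear program is zero on them and at least $\varrho(b)$ on the others.*

**Proof:** For $g=\nabla V_t(y_t(b))$, the point $x_t(b)$ is a minimizer. By Definition 4, every edge of the optimal face is annihilated by $M_t$. So $M_tx$ and $c_t^\top x$ are constant on this face, and by A.5 the face is a single vertex. Under A.6 the vertex is nondegenerate, so the dual solution is unique and the nonbasic reduced costs are positive. These properties persist for nearby $g$. □

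Under partial sampling let $\sigma(b)$ be the support of $x_t(b)$, which is the optimal basis when $b$ is regular. Under full sampling let $\sigma(b)$ be a constant label. Let $f_{t,\sigma}$ be the density on $S_t$ of the measure $\Pr[y_t^*\in\cdot\,,\ \sigma(b_t^*)=\sigma]$. For regular $b$, with $y=y_t(b)$, put
$$\kappa_t(b)=\frac{(2\pi)^{p}}{\Gamma(1+p)}\,\frac{f_{t,\sigma(b)}(y)}{\sqrt{\det H_t(y)}},\qquad z_t(b)=\kappa_t(b)^{-1/p}.$$
Thus $\kappa_t(b)u^p$ is $f_{t,\sigma(b)}(y)$ times the volume of $\{h:\frac12h^\top H_t(y)h\le u\}$. For irregular $b$ put $z_t(b)=0$.

**Definition 6 (Error recursion)** For $s\in(0,1]$ put $a_T(s,y)=0$. For $t=T,\dots,1$, with $y=y_t(b)$, put $r_t(s,b)=a_t(s,y)$ if $b$ is irregular, and
$$r_t(s,b)=\int_0^\infty\exp\Big\{-\kappa_t(b)w_t(y)\int_0^s\lambda_t(\tau)\big(u-a_t(\tau,y)\big)_+^p\,d\tau\Big\}\,du \tag{5}$$
if $b$ is regular. Then put
$$a_{t-1}(s,y')=\int r_t(s,b)\,P_{t,y'}(db). \tag{6}$$
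The *error constant* is $\mathcal E=a_0(1,0)$.

In units of $K^{-2/n}$, a cut made near $y$ at iteration $\tau K$ inherits the error $a_t(\tau,y)$ from later stages. It has a further error that is quadratic in the distance from its trial point. Formula (5) is the expected smallest total error when the trial points form a Poisson process.

**Lemma 7** *The functions $a_t(s,\cdot)$ and $r_t(s,\cdot)$ are integrable with respect to $\mu_t$ and $\nu_t$. Almost everywhere they are continuous and nonincreasing in $s$. For $0<s'<s$, with $y=y_t(b)$ and $\bar\lambda_t=\int_0^1\lambda_t$,*
$$r_t(s,b)\le a_t(s',y)+\Gamma(1+1/p)\,z_t(b)\Big(w_t(y)\int_{s'}^s\lambda_t\Big)^{-1/p}, \tag{7}$$
$$r_t(1,b)\ge a_t(1,y)+\Gamma(1+1/p)\,z_t(b)\big(w_t(y)\bar\lambda_t\big)^{-1/p}. \tag{8}$$
*Moreover, $\mathcal E>0$ if and only if $\mu_t(S_t)>0$ for some $t$.*

**Proof:** We use backward induction. For (7), restrict the inner integral in (5) to $[s',s]$ and replace $a_t(\tau,y)$ by $a_t(s',y)$. For (8), replace it by $a_t(1,y)$.

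The integral $\int z_t\,d\nu_t$ is a multiple of $\sum_\sigma\int_{S_t} f_{t,\sigma}^{1-2/n}(\det H_t)^{1/n}\,dy$. This is finite because $H_t$ and the reachable states are bounded. So (7) gives integrability. Monotonicity follows from (5), and continuity from dominated convergence. The last assertion follows from (8), since all the functions vanish when every $\mu_t(S_t)$ is zero. □

## 3 The rate of convergence

Put $\varepsilon=K^{-2/n}$, so that $\varepsilon^p=1/K$. Define the scaled errors
$$a_t^k=\frac{V_t-W_t^k}{\varepsilon},\qquad e_t^k=\frac{V_t-V_t^k}{\varepsilon},\qquad r_t^k=\frac{Q_t-G_t^k}{\varepsilon}.$$
They are nonnegative and nonincreasing in $k$, and $a_{t-1}^k(y)=\int r_t^k\,dP_{t,y}$. We omit the stage index when it is fixed.

Feasibility of $x(b)$ in $[AP^k]$ and optimality of $x^k$ in $[AP^{k-1}]$ give
$$r^k(b)\ge(Q-C^k)(b)/\varepsilon\ge e^k(y(b))\ge a^k(y(b)), \tag{9}$$
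$$0\le c^\top x^k+V(y^k)-Q(b^k)=\varepsilon e^{k-1}(y^k)-(Q-C^{k-1})(b^k). \tag{10}$$

Suppose that the stage is updated in iteration $i$, and write $l_i$ for the new cut. Under partial sampling, write $\pi_i,\hat l_i,d_i,\Pi_i$ for the stored dual objects. By (1),
$$(Q-\Pi_i)(b)=(V-\hat l_i)(y(b))+d_i^\top x(b). \tag{11}$$
Since $\Pi_i(b^i)=C^i(b^i)\ge C^{i-1}(b^i)$, equations (1) and (10) also give
$$(Q-\Pi_i)(b^i)\le\varepsilon e^{i-1}(y^i),\qquad (V-\hat l_i)(y^i)\le\varepsilon\big(e^{i-1}(y^i)+\iota\big). \tag{12}$$
By (4), the second inequality holds for $l_i$ too. Under full sampling we put $\hat l_i=l_i$ and $d_i=0$.

Let $U$ be uniform on $(0,1)$ and independent of the run. Then $J=\lfloor UK\rfloor+1$ is a uniformly chosen iteration. Limits are taken as $K\to\infty$.

**Lemma 8** *For $1<q<p$ and every $t$, the $q$-th moments of $e_t^{J-1}(y_t^J)$ and $r_t^{J-1}(b_t^J)$ are bounded uniformly in $K$.*

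**Proof:** We use the standard digital search tree. Given at most $K$ points $\zeta_k$ in a fixed half-open cube of $\mathbb R^n$, let each in turn occupy the largest unoccupied dyadic subcube containing it. For each point after the first, let $i(k)<k$ index the occupant of the parent cube. Every index is a parent at most $2^n$ times. Depth $j$ holds at most $2^{nj}$ points, each at distance $O(2^{-j})$ from its parent. Splitting the sum at $2^{nj}=K$ and using $2q<n$ gives
$$\sum_k|\zeta_k-\zeta_{i(k)}|^{2q}=O(K^{1-2q/n})=O(K\varepsilon^q).$$

We now use backward induction, starting from $e_T^k=0$. For $t<T$, the variable $a_t^{k-1}(y_t^k)$ is a conditional expectation of $r_{t+1}^{k-1}(b_{t+1}^k)$. So $a_t^{J-1}(y_t^J)$ has bounded $q$-th moment. Build the tree on the points $y^k$ of the iterations that update stage $t$. With $i=i(k)$, (3) and (4) give
$$e^{k-1}(y^k)\le2a^{i-1}(y^i)+2\iota+D|y^k-y^i|^2/\varepsilon.$$
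The first point has error $O(1/\varepsilon)$ by Step 0, and $\varepsilon^{-q}\le K$. Hence the expected sum of $e^{k-1}(y^k)^q$ over the updating iterations is $O(K)$. Given the past and the forward pass, an update has probability at least $\lambda_0$. The expected sum over all iterations is therefore $O(K)$ as well.

Under full sampling, (10) gives $r^{k-1}(b^k)\le e^{k-1}(y^k)$, which completes the induction step.

Under partial sampling, group the updating iterations by the support of an optimal solution $\hat x^k$ of the problem solved in Step 2. Let $g_k$ be the slope of $\hat l_k$, and put $\zeta_k=M\hat x^k+g_k$. These points are bounded. For $i<k$ in one group, $d_i$ and $d_k$ vanish on the common support, so
$$(\pi_k-\pi_i)^\top(b^k-b^i)=(g_k-g_i)^\top M(\hat x^k-\hat x^i)\le\tfrac14|\zeta_k-\zeta_i|^2.$$
We also have the identity
$$(Q-\Pi_i)(b^k)+(Q-\Pi_k)(b^i)=(Q-\Pi_i)(b^i)+(Q-\Pi_k)(b^k)+(\pi_k-\pi_i)^\top(b^k-b^i).$$
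Since $\Pi_k\le Q$, (12) yields
$$r^{k-1}(b^k)\le e^{i-1}(y^i)+e^{k-1}(y^k)+|\zeta_k-\zeta_i|^2/(4\varepsilon).$$
Build one tree for each of the finitely many groups and conclude as before. □

We next couple each forward pass with an optimal trajectory. Start with $\bar y_0^k=0$. Given everything drawn so far, draw $(b_t^k,\bar b_t^k)$ from a maximal coupling of $P_{t,y_{t-1}^k}$ and $P_{t,\bar y_{t-1}^k}$. Put $\bar x_t^k=x_t(\bar b_t^k)$ and $\bar y_t^k=y_t(\bar b_t^k)$. This does not change the law of the run. Each barred trajectory has the law of the optimal trajectory, and is independent of the earlier iterations and of the numbers $\xi_t^k$.

**Lemma 9** *For every $t$, $\Pr[b_t^J\ne\bar b_t^J]\to0$ and $x_t^J-\bar x_t^J\to0$ in probability. The probability that $\bar b_t^J$ is regular and $x_t^J\ne\bar x_t^J$ also tends to zero.*

**Proof:** We use forward induction. The first assertion follows from A.2 and the second assertion at stage $t-1$.

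By (10) and Lemma 8, the suboptimality of $x^J$ in $[LP_t]$ tends to zero in probability. For $\nu$-almost every $b$, the set of $\delta$-optimal solutions shrinks to $x(b)$ as $\delta\to0$. Since $\bar b^J$ has law $\nu$ for every $K$, the second assertion follows.

Finally, $x^J$ minimizes $(c+M^\top g)^\top x$ for some subgradient $g$ of $V^{J-1}$ at $y^J$. By (2), Lemma 8 and the second assertion, $g-\nabla V(\bar y^J)\to0$ in probability. Lemma 5 gives the third assertion. □

Call a compact set $F\subset S_t$ *uniform* if $f_t$ and $H_t$ are continuous on $F$, and the second-order Taylor remainder of $V_t$ is $o(|h|^2)$ uniformly over base points in $F$. By the theorems of Lusin and Egorov, uniform sets exhaust $S_t$ up to a null set. We write $F^\delta$ for the closed $\delta$-neighbourhood of $F$.

**Lemma 10** *(a) Let $F$ be uniform and $u>0$. There is $R$ such that, for large $K$ and every affine $l\le V$, the set $\{V-l\le u\varepsilon\}$ lies within distance $R\sqrt\varepsilon$ of any of its points in $F$. In particular, its intersection with $F$ has $\mu$-measure $O(1/K)$.*

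*(b) Let $F$ be compact, with $\det H=0$ at Lebesgue-almost every point of $F$, and let $\eta,\eta'>0$. For every small enough $\delta>0$ and all large $K$, the set $F^\delta$ can be partitioned into at most $\eta'K$ cells of diameter $O(\sqrt\varepsilon)$, such that $\Delta(y,y')\le\eta\varepsilon$ whenever $y$ and $y'$ share a cell.*

**Proof:** (a) Suppose that $y\in F$ and $(V-l)(y)\le u\varepsilon$. By uniformity and (2), there is $\alpha>0$, depending only on $F$, such that for small $|h|$
$$(V-l)(y+h)\ge\alpha|h|^2-\sqrt{2Du\varepsilon}\,|h|.$$
For large $R$ this exceeds $u\varepsilon$ on the sphere $|h|=R\sqrt\varepsilon$. The sublevel set is convex, so it lies inside the sphere. The measure bound follows because $f$ is bounded on $F$.

(b) Take a grid of cubes of side $R\sqrt\varepsilon$, with $R\ge1$. Call a cube *flat* if it contains a point at which $H$ is singular and the Taylor remainder is at most $\eta\varepsilon/8$ up to distance $2\sqrt nR\sqrt\varepsilon$. In such a cube,
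$$\Delta(y,y')\le(y-y')^\top H(y-y')+\eta\varepsilon/2.$$
Prisms parallel to a null vector of $H$ therefore divide it into $O(R^{n-1})$ suitable cells. By Lemma 1, any cube can be divided into $O(R^n)$ suitable cells. These constants depend only on $n$, $D$ and $\eta$.

Almost every point of $F$ lies in a flat cube for all large $K$. So the other cubes that meet $F^\delta$ have total volume at most $\operatorname{vol}(F^{2\delta}\setminus F)+o(1)$. For $\delta\le1$, the total number of cells is thus
$$O(K)\big(1/R+\operatorname{vol}(F^{2\delta}\setminus F)+o(1)\big).$$
Choose $R$ large and $\delta$ small. □

The induction on stages concerns the following two statements.

**(L$_t$)** For $\mu_t$-almost every $y$, every $s\in(0,1]$ and every $\gamma<a_t(s,y)$, there is a neighbourhood $O$ of $y$ such that $\Pr[a_t^{\lfloor sK\rfloor}\ge\gamma\text{ on }O]\to1$.

**(U$_t$)** $\big(a_t^{J-1}(y_t^J)-a_t(U,\bar y_t^J)\big)_+\to0$ in probability.

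We treat regular and irregular right-hand sides separately. Let $r_t^{[u]}(s,b)$ denote (5) with the outer integral stopped at $u$.

**Lemma 11** *Assume (L$_t$) and (U$_t$). For $s\in(0,1]$, $u>0$ and $\psi\in L^1(\nu_t)$,*
$$\int_{\rm regular}\psi\,\min\{r_t^{\lfloor sK\rfloor},u\}\,d\nu_t\ \to\ \int_{\rm regular}\psi\,r_t^{[u]}(s,\cdot)\,d\nu_t\quad\text{in probability}.$$

**Proof:** By approximation, we may take $\psi$ bounded and integrate over $\{b:y(b)\in F\}$, where $F$ is uniform and $\mu(F)>0$. Draw $\beta$ from $\nu$ conditioned on this set, independently of everything else. Then $Y=y(\beta)$ has a bounded density.

*(i) The inherited error is locally constant.* Fix $\tau\in(0,1]$. We first show that $a^{\lfloor\tau K\rfloor}(Y)\to a(\tau,Y)$ in probability. The lower bound follows from (L$_t$).

For the upper bound, note that $\bar y^J$ is independent of $(U,a^{J-1})$. Hence (U$_t$) and Lemma 9 give $(a^{J-1}(Y)-a(U,Y))_+\to0$ in probability. Condition on $\tau'<U<\tau$, use monotonicity in $k$, and let $\tau'\uparrow\tau$.

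Now fix $h$. The law of $Y+\sqrt\varepsilon h$ tends to that of $Y$ in total variation. Extend $a(\tau,\cdot)$ by zero where it is undefined. Translation is continuous in measure, so $a(\tau,Y+\sqrt\varepsilon h)\to a(\tau,Y)$ in probability. It follows that $a^{\lfloor\tau K\rfloor}(Y+\sqrt\varepsilon h)\to a(\tau,Y)$ in probability. By Taylor's formula, for $k=\lfloor\tau K\rfloor$,
$$\frac{W^k(Y+\sqrt\varepsilon h)-V(Y)-\sqrt\varepsilon\,\nabla V(Y)^\top h}{\varepsilon}=\tfrac12h^\top H(Y)h-a(k/K,Y)+o(1) \tag{13}$$
in probability.

The left side is convex in $h$. Convex functions that converge on a dense set converge uniformly on bounded sets [12, Theorem 10.8]. Applying this along almost surely convergent subsequences shows that (13) is uniform for bounded $h$. Since $W^k$ is monotone in $k$ and $a(\cdot,Y)$ is continuous, it is also uniform over $\eta K\le k\le K$, for any $\eta>0$.

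*(ii) Comparison with independent points.* Put
$$X_i=\big[(V-\hat l_i)(Y)+d_i^\top x(\beta)\big]/\varepsilon$$
if iteration $i$ updates the stage, and $X_i=\infty$ otherwise. Under partial sampling, $r^k(\beta)=\min_{0\le i\le k}X_i$ by (11).

Under full sampling the same holds after truncation at $u$, once $\sqrt{2Du\varepsilon}<\varrho(\beta)$. One inequality is (9). For the other, if $X_i\le u$ and $i\le k$, then (2) and Lemma 5 give $C^k(\beta)\ge c^\top x(\beta)+l_i(Y)$.

For $i\ge1$ and $y=y(b)$, define
$$\tilde X_i(b)=a(i/K,y)+\frac{(\bar y^i-y)^\top H(y)(\bar y^i-y)}{2\varepsilon}$$
if $\bar y^i\in F$, $\sigma(\bar b^i)=\sigma(b)$ and $\xi^i\le\lambda(i/K)w(\bar y^i)$. In all other cases put $\tilde X_i(b)=\infty$. Let $\tilde r(b)=\min_{i\le sK}\tilde X_i(b)$. We claim that
$$\min\{r^{\lfloor sK\rfloor}(\beta),u\}-\min\{\tilde r(\beta),u\}\to0\quad\text{in probability}. \tag{14}$$

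Fix $\eta>0$. Choose $\delta>0$ with $\mu(F^{2\delta}\setminus F)\le\eta$. By Lemma 8, choose $u'\ge u$ with $\Pr[e^{J-1}(y^J)>u'-1]\le\eta$. Call iteration $i$ *exceptional* if any of the following holds:

- $i\le\eta K$, or $e^{i-1}(y^i)>u'-1$, or $\bar y^i\in F^{2\delta}\setminus F$;
- $b^i\ne\bar b^i$, or $|y^i-\bar y^i|>\delta$;
- $\bar y^i\in F$, and either $x^i\ne\bar x^i$ or $\varrho(\bar b^i)<\varepsilon^{1/4}$.

By Lemma 9, the expected number of exceptional iterations is at most $(3\eta+o(1))K$. Given the run, each $i$ satisfies $\min\{X_i,\tilde X_i(\beta)\}\le u$ with probability $O(1/K)$. This follows from Lemma 10(a) for $X_i$, and from the uniform positive definiteness of $H$ on $F$ for $\tilde X_i$. The constant does not depend on $\eta$. So exceptional iterations affect (14) with probability $O(\eta)+o(1)$.

Let $i$ be unexceptional, with $\min\{X_i,\tilde X_i(\beta)\}\le u$. If $X_i\le u$, then (12) and Lemma 10(a) at level $u'$ give $|y^i-Y|=O(\sqrt\varepsilon)$. Hence $\bar y^i\in F^{2\delta}$, and so $\bar y^i\in F$. If $\tilde X_i(\beta)\le u$, then $\bar y^i\in F$ by definition. In either case the stage is updated, $x^i=\bar x^i$, and $y^i=Y+\sqrt\varepsilon h_i$ with $h_i$ bounded. By (2) and (12), Lemma 5 applies at $b^i$ to the slopes of both $l_i$ and $\hat l_i$ when $K$ is large.

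Under partial sampling, $d_i$ is the optimal dual slack for the objective $c^\top x+\hat l_i(Mx)$. It therefore vanishes on $\sigma(b^i)$ and is at least $\varepsilon^{1/4}$ elsewhere. If $\sigma(\beta)\ne\sigma(b^i)$, then $\tilde X_i(\beta)=\infty$ and
$$X_i\ge\varepsilon^{-3/4}\min_{j\in\sigma(\beta)}x_j(\beta),$$
which exceeds $u$ for large $K$. So the two bases agree, and $d_i^\top x(\beta)=0$. Moreover,
$$c^\top x^i+\hat l_i(y^i)=C^i(b^i)\ge\min\{c^\top x+l_i(Mx):Ax=b^i,\ x\ge0\}=c^\top x^i+l_i(y^i).$$

Under either kind of sampling we now have $\hat l_i\le W^i$ and $\hat l_i(y^i)\ge W^i(y^i)-\iota\varepsilon$. Rescale $\hat l_i$ as in (13). Up to $o(1)$, it lies below the quadratic in (13) on the unit ball about $h_i$, and touches it at $h_i$. Its slope is therefore $H(Y)h_i+o(1)$. Evaluating it at $h=0$ gives
$$X_i=a(i/K,Y)+\tfrac12h_i^\top H(Y)h_i+o(1)=\tilde X_i(\beta)+o(1),$$
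uniformly over these $i$. Letting $\eta\to0$ proves (14).

*(iii) The Poisson limit.* For almost every $b$ under consideration, $y=y(b)$ is a Lebesgue point of $wf_{\sigma(b)}1_F$. For each $v>0$, uniformly in $i\ge1$,
$$\Pr[\tilde X_i(b)\le v]=K^{-1}\big[\kappa(b)w(y)\lambda(i/K)(v-a(i/K,y))_+^p+o(1)\big].$$
The variables $\tilde X_i(b)$ are independent. So $\Pr[\tilde r(b)>v]$ tends to the exponential in (5), evaluated at $v$.

For almost every pair $b,b'$ we have $y(b)\ne y(b')$. For large $K$, the events $\tilde X_i(b)\le v$ and $\tilde X_i(b')\le v$ are then disjoint for every $i$. Hence $\Pr[\tilde r(b)>v,\ \tilde r(b')>v]$ tends to the product of the two limits. The variance of $\int\psi\,1\{\tilde r>v\}\,d\nu$ therefore tends to zero. Integrating over $0<v<u$ and using (14) completes the proof. □

At irregular right-hand sides the trial points need not coincide with independent ones. A counting argument shows that no error is added there to first order.

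**Lemma 12** *Assume (L$_t$) and (U$_t$). On the event that $\bar b_t^J$ is irregular, the positive parts of*
$$e_t^{J-1}(y_t^J)-a_t(U,\bar y_t^J)\qquad\text{and}\qquad r_t^{J-1}(b_t^J)-a_t(U,\bar y_t^J)$$
*tend to zero in probability.*

**Proof:** Fix $\eta>0$. Consider triples of rational numbers $s\in(0,1]$ and $\gamma$, and a rational open ball $O$, for which the event
$$a^{\lfloor sK\rfloor}\ge\gamma\ \text{ on }O \tag{15}$$
has probability tending to one. By (L$_t$) and the continuity of $a(\cdot,y)$, the corresponding events
$$U<s,\qquad\bar y^J\in O,\qquad\gamma<a(U,\bar y^J)<\gamma+\eta$$
cover almost all values of $(U,\bar y^J)$. There are countably many of them, and the law of $(U,\bar b^J)$ does not depend on $K$. It suffices to treat one.

Outside $S$, the measure $\mu$ is carried by a set on which $\det H=0$ Lebesgue-almost everywhere. By inner regularity we may further restrict to $\bar y^J\in F$, where $F\subset O$ is as in Lemma 10(b). Take the cells of that lemma, with $F^{2\delta}\subset O$.

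Call $k$ *eligible* if $k\le sK$, $y^k\in F^\delta$ and $a^{k-1}(y^k)+\iota\le\gamma+2\eta$. On our event, $J$ is eligible except with vanishing probability, by (U$_t$) and Lemma 9.

Suppose that (15) holds, that $i<k$ are eligible with $y^i$ and $y^k$ in one cell, and that $i$ updates the stage. For large $K$ we have $2y^i-y^k\in O$, where $V-l_i\ge\gamma\varepsilon$. So (3) gives
$$e^{k-1}(y^k)\le\eta+2(\gamma+2\eta)-\gamma=\gamma+5\eta.$$
Among the eligible iterations that update the stage, at most one per cell can violate this bound. Eligibility and violation are determined before $\xi^k$ is drawn. Hence $J$ is eligible and violates the bound with probability at most $(\eta'+o(1))/\lambda_0$. Since $\eta'$ is arbitrary, this probability tends to zero. As $\eta$ is arbitrary, the first assertion follows. Under full sampling, (10) gives the second.

Under partial sampling, classify the vectors $\bar x^k$ by the numbers $\lceil\log_2\bar x_j^k\rceil\in\mathbb Z\cup\{-\infty\}$. There are countably many classes, so we may again fix one. Within it, $\bar x^k\le2\bar x^i$. Now call $k$ eligible if $k\le sK$, $b^k=\bar b^k$, $\bar y^k\in F$, $\bar x^k$ lies in this class, and $e^{k-1}(y^k)\le\gamma+5\eta$.

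Suppose that (15) holds, that $i<k$ are eligible with $\bar y^i$ and $\bar y^k$ in one cell, and that $i$ updates the stage. Then (11), (3) and (12) give
$$r^{k-1}(b^k)\le\frac{(V-\hat l_i)(\bar y^k)+d_i^\top\bar x^k}{\varepsilon}\le\eta+\frac{2(Q-\Pi_i)(b^i)}{\varepsilon}-\gamma\le\gamma+11\eta.$$
The same count proves the second assertion. □

**Lemma 13** *Statements (L$_t$) and (U$_t$) hold for $t=T,\dots,0$.*

**Proof:** Both are trivial for $t=T$. Assume that they hold for some $t\ge1$.

To prove (L$_{t-1}$), take $y$ in the support of $\mu_{t-1}$ and put $k=\lfloor sK\rfloor$. By A.2,
$$a_{t-1}^k(y')\ge\int\min\{r_t^k,u\}\,dP_{t,y}-u\Lambda|y-y'|.$$
On the regular right-hand sides apply Lemma 11 with $\psi=dP_{t,y}/d\nu_t$. On the others apply (9) and (L$_t$). Up to a term that vanishes in probability, the integral is at least
$$\int_{\rm regular}r_t^{[u]}(s,b)\,P_{t,y}(db)+\int_{\rm irregular}\min\{r_t(s,b),u\}\,P_{t,y}(db).$$
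This increases to $a_{t-1}(s,y)$ as $u\to\infty$. Choosing $u$ large, and then $O$ small, proves (L$_{t-1}$).

To prove (U$_{t-1}$), put $X=r_t^{J-1}(b_t^J)$ and let $I$ indicate that $\bar b_t^J$ is regular. Then
$$X\le I\min\{r_t^{J-1}(\bar b_t^J),u\}+(1-I)\,r_t(U,\bar b_t^J)+Z,$$
where
$$Z=(X-u)_++X\,1\{b_t^J\ne\bar b_t^J\}+(1-I)\big(X-a_t(U,\bar y_t^J)\big)_+.$$
Lemmas 8, 9 and 12 give $\limsup\mathbb EZ=O(u^{1-q})$.

Take conditional expectations given $U$, the iterations before $J$, and the first $t-1$ stages of the coupled forward pass $J$. The left side becomes $a_{t-1}^{J-1}(y_{t-1}^J)$. The first two terms on the right become integrals against $P_{t,\bar y_{t-1}^J}$. Since $\bar y_{t-1}^J$ is independent of $(U,r_t^{J-1})$, Lemma 11 applies for almost every fixed value of $(U,\bar y_{t-1}^J)$. The sum of these two terms is thus at most $a_{t-1}(U,\bar y_{t-1}^J)+o(1)$ in probability. Letting $u\to\infty$ completes the proof. □

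**Theorem 14** *Let $n\ge3$. Assume A.1–A.5, and also A.6 if sampling is partial. For every schedule,*
$$\mathbb E\,\big|K^{2/n}(v^*-v^K)-\mathcal E\big|\to0,$$
*where $\mathcal E$ is given by Definition 6. Moreover,*
$$\frac1K\sum_{k=1}^K\mathbb E\Big[\sum_{t=1}^Tc_t^\top x_t^k\Big]=v^*+o(K^{-2/n}).$$

**Proof:** We have $K^{2/n}(v^*-v^K)=a_0^K(0)$. By (L$_0$), this is at least $\mathcal E-o(1)$ in probability. It is also at most $a_0^{J-1}(0)$. Condition on $U>\tau$, apply (U$_0$), and let $\tau\uparrow1$ to obtain the matching upper bound. Since $a_0^{J-1}(0)=r_1^{J-1}(b_1^J)$, Lemma 8 gives uniform integrability, and so convergence in mean.

Since $\mathbb EQ_{t+1}(b_{t+1}^J)=\mathbb EV_t(y_t^J)$, the average expected cost exceeds $v^*$ by
$$\sum_t\mathbb E\big[c_t^\top x_t^J+V_t(y_t^J)-Q_t(b_t^J)\big].$$
Divide a bracket by $\varepsilon$. The result is nonnegative and uniformly integrable, by (10) and Lemma 8. By Lemma 9 we may suppose that $b_t^J=\bar b_t^J$, and that the bracket is zero if this point is regular. If it is irregular, (9) and (10) bound the scaled bracket by $e_t^{J-1}(y_t^J)-a_t^{J-1}(\bar y_t^J)$. This is at most $o(1)$ in probability, by Lemma 12, (L$_t$), and the independence of $\bar y_t^J$ from $(U,a_t^{J-1})$. □

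With exact cuts and constant $\lambda_t$, the algorithm does not depend on $K$. The theorem then shows that the extrapolated bound
$$\frac{2^{2/n}v^{2K}-v^K}{2^{2/n}-1}$$
estimates $v^*$ with mean absolute error $o(K^{-2/n})$, without knowledge of $\mathcal E$.

## 4 Efficient sampling algorithms

In this section we suppose that $\mu_t(S_t)>0$ for some $t$, and measure work by the number of cuts. Let $z_t$ denote the quantity of section 2.2 for full sampling, which is a function of the state. Expectations of $z_t$ and $w_t$ are taken at $y_t^*$, and sums run over $t<T$. Put
$$\mathcal A=\sum_t\mathbb Ez_t^\theta,\qquad \mathcal N_*=\theta^p\mathcal A^{p+1}.$$
Up to a factor depending on $n$, the number $\mathcal A$ equals $\sum_t\int f_t^{n/(n+2)}(\det H_t)^{1/(n+2)}\,dy$.

We first bound every method that builds cuts from extreme-point dual solutions and retains them, however it chooses its trial points. The cuts of such a method satisfy the hypothesis of the next theorem.

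**Theorem 15** *For each $N$, let $\underline V_1,\dots,\underline V_{T-1}$ be maxima of affine functions, at most $N$ in total. Suppose that $\underline V_T=0$ and that $\underline V_{t-1}(y)\le\int\mathcal T_t\underline V_t\,dP_{t,y}$ for all $y$ and $2\le t\le T$. Then*
$$\liminf_{N\to\infty}N\big(v^*-\mathcal T_1\underline V_1(\omega_1)\big)^p\ge\mathcal N_*.$$

**Proof:** Put $\varepsilon=N^{-1/p}$, $\underline e_t=(V_t-\underline V_t)/\varepsilon$ and $\underline r_t=(Q_t-\mathcal T_t\underline V_t)/\varepsilon$. Fix $\gamma>0$ and uniform sets $F_t$. Choose $u>0$ with $u\ge\gamma z_t^\theta$ on every $F_t$. Define
$$\underline a_t(y)=\int\min\{\underline r_{t+1},(T-1-t)u\}\,dP_{t+1,y}.$$
This function is $Tu\Lambda$-Lipschitz, and $0\le\underline a_t\le\underline e_t$ for $t\ge1$. As in (9), $\underline r_t(b)\ge\underline e_t(y_t(b))$. Hence
$$\mathbb E\underline a_{t-1}(y_{t-1}^*)\ge\mathbb E\underline a_t(y_t^*)+\int\min\{\underline e_t-\underline a_t,u\}\,d\mu_t.$$
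Summing over the stages gives
$$\underline r_1(\omega_1)\ge\sum_t\int\min\{\underline e_t-\underline a_t,u\}\,d\mu_t. \tag{16}$$

For an affine piece $l$ of $\underline V_t$, put $\chi_l=(V_t-l)/\varepsilon-\underline a_t\ge0$. Suppose that $\chi_l(y)\le u$ at some $y\in F_t$. By Lemma 10(a) at level $Tu$, the set $\{\chi_l\le u\}$ lies within $O(\sqrt\varepsilon)$ of $y$. For bounded $h$,
$$\chi_l(y+\sqrt\varepsilon h)=\tfrac12(h-h_0)^\top H_t(y)(h-h_0)+\alpha+o(1),$$
where $\alpha$ does not depend on $h$, the vector $h_0$ is bounded by (2), and the error is uniform in $l$ and $y$. Since $\chi_l\ge0$, we have $\alpha\ge-o(1)$. Therefore
$$N\int_{F_t}(\gamma z_t^\theta-\chi_l)_+\,d\mu_t\le\frac{\kappa_t(\gamma z_t^\theta)^{p+1}}{p+1}+o(1)=\frac{\gamma^{p+1}}{p+1}+o(1),$$
with the middle expression evaluated at $y$. If no such $y$ exists, the integral is zero.

On $F_t$ we have
$$\min\{\underline e_t-\underline a_t,u\}\ge\gamma z_t^\theta-\sum_l(\gamma z_t^\theta-\chi_l)_+.$$
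Substitute this in (16), let $N\to\infty$, and then let $F_t$ exhaust $S_t$. This gives
$$\liminf\underline r_1(\omega_1)\ge\gamma\mathcal A-\frac{\gamma^{p+1}}{p+1}.$$
The choice $\gamma=\mathcal A^{1/p}$ completes the proof. □

Let $N_K$ be the number of cuts made by our algorithm. Lemma 9, the continuity of $w_t$ and the law of large numbers give $N_K/K\to\sum_t\bar\lambda_t\mathbb Ew_t$ in probability. By Theorem 14,
$$N_K(v^*-v^K)^p\to\mathcal N:=\mathcal E^p\sum_t\bar\lambda_t\mathbb Ew_t\quad\text{in probability}.$$
In this sense, accuracy $\delta$ costs $(\mathcal N+o(1))\delta^{-n/2}$ cuts.

**Theorem 16** *(a) Under full sampling, the infimum of $\mathcal N$ over schedules is $\Gamma(2+1/p)^p\mathcal N_*$, which is less than $2\mathcal N_*$.*

*(b) Under full sampling with $\lambda_t=w_t=1$, we have $\mathcal N\ge\frac12(T-1)\mathcal N_*$.*

*(c) Assume A.6, and suppose that for each $t$ and almost every $y$ at most $m^*$ bases have $f_{t,\sigma}(y)>0$. Then under partial sampling some schedule has $\mathcal N<2m^*\mathcal N_*$. If $m^*=1$, partial and full sampling have the same error constant for every schedule.*

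**Proof:** (a) By (8),
$$\mathcal E\ge\Gamma(1+1/p)\sum_t\mathbb E\big[z_t(\bar\lambda_tw_t)^{-1/p}\big].$$
Hölder's inequality gives $\mathcal N\ge\Gamma(1+1/p)^p\mathcal A^{p+1}=\Gamma(2+1/p)^p\mathcal N_*$.

For the converse, divide $[0,1]$ into $T-1$ equal intervals, and assign them in order to stages $T-1,\dots,1$. Put $\lambda_t=1$ on the interval of stage $t$, and $\lambda_t=\eta$ elsewhere. Applying (7) on each interval, starting from $a_{T-1}=0$, gives
$$\mathcal E\le\Gamma(1+1/p)(T-1)^{1/p}\sum_t\mathbb E\big[z_tw_t^{-1/p}\big].$$
Since $\bar\lambda_t\le\eta+1/(T-1)$,
$$\mathcal N\le(1+T\eta)\,\Gamma(1+1/p)^p\Big(\sum_t\mathbb Ew_t\Big)\Big(\sum_t\mathbb E\big[z_tw_t^{-1/p}\big]\Big)^p. \tag{17}$$
The right side is unchanged by a common scaling of the $w_t$, so the restriction $w_t\le1$ is immaterial. Clip $z_t^\theta$ to $[1/j,j]$, and approximate it in $\mu_t$-measure by continuous functions $w_t$ with the same bounds. As $j\to\infty$, both sums can be made to tend to $\mathcal A$, by dominated convergence. Now let $\eta\to0$. Strict log-convexity of $\Gamma$ gives $\Gamma(2+1/p)<2^{1/p}$.

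(b) A change of variables in (5) shows by induction that $a_t(s,y)=s^{-1/p}a_t(1,y)$. Fix a regular $b$ and write $a=a_t(1,y_t(b))$. For $u>a$ put $\alpha=(a/u)^\theta$. The tangent to $a\tau^{-1/p}$ at $\tau=\alpha$ gives
$$a\tau^{-1/p}\ge u\alpha-u(\tau-\alpha)/p,$$
which also holds if $a=0$. Hence
$$\int_0^1(u-a\tau^{-1/p})_+^p\,d\tau\le u^p\int_{-\infty}^1\Big(1-\alpha+\frac{\tau-\alpha}p\Big)_+^pd\tau=\theta^{-p}(u^\theta-a^\theta)^{p+1}.$$
Let $X\ge a$ be a random variable whose tail probability is the exponential in (5). Then
$$\Pr[X^\theta-a^\theta>v]\ge\exp(-\kappa_t\theta^{-p}v^{p+1}).$$
By Jensen's inequality,
$$r_t(1,b)^\theta=(\mathbb EX)^\theta\ge\mathbb EX^\theta\ge a^\theta+\Gamma(2-\theta)\,\theta^\theta z_t^\theta.$$
The resulting bound on $r_t(1,b)^\theta$ holds trivially for irregular $b$. Applying Jensen's inequality to (6) and summing over the stages gives $\mathcal E^\theta\ge\Gamma(2-\theta)\theta^\theta\mathcal A$. Thus
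$$\mathcal N=(T-1)\mathcal E^p\ge(T-1)\,\Gamma\Big(1+\frac1{p+1}\Big)^{p+1}\mathcal N_*.$$
Finally, log-convexity gives $\Gamma(1+x)^{1/x}\ge e^{\Gamma'(1)}>\frac12$ for $x>0$.

(c) Bound (17) holds under partial sampling with the corresponding $z_t$. Given $y_t^*=y\in S_t$, the conditional mean of that variable is the value for full sampling multiplied by
$$\sum_\sigma\big(f_{t,\sigma}(y)/f_t(y)\big)^{1-1/p}\le(m^*)^{1/p}.$$
The schedules of part (a) give the first assertion. If $m^*=1$, the two versions of $\kappa_t$ agree almost everywhere. □

The following examples relate these results to algorithms in the literature. Table 1 collects the bounds.

**Example 1 (SDDP)** SDDP with one forward path is full sampling with $\lambda_t=w_t=1$. By Theorem 16, it asymptotically uses at least $(T-1)/4$ times as many cuts as a suitable schedule. The loss arises because a cut keeps the error that the later stages had when it was made.

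**Example 2 (ReSa)** Random skipping of cuts, as in [6], is full sampling with a general schedule. The schedule in Theorem 16(a) concentrates on the last stages first. Its weights $w_t$ depend on the optimal policy. The same sweep with $w_t=1$ requires no such knowledge, and its performance is bounded by (17).

**Example 3 (Sampled cuts)** Partial sampling with $\lambda_t=w_t=1$ is the algorithm of [9] with the forward outcome as the only sample, and with cuts made in a backward pass. It solves two linear programs per stage in each iteration. The choice of sample is used in the proof: it makes the stored dual solution reproduce the new cut at the state just visited, to first order.

| Method | Sampling | Schedule | $\mathcal N/\mathcal N_*$ |
|---|---|---|---|
| Any method covered by Theorem 15 | any | any | at least $1$ |
| SDDP | full | $\lambda_t=w_t=1$ | at least $(T-1)/2$ |
| ReSa type | full | weighted sweep | less than $2$ |
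| Sampled cuts | partial | weighted sweep | less than $2m^*$ |

*Table 1: Asymptotic numbers of cuts when the error constant is positive*

**Example 4 (A storage problem)** Let $T\ge3$, and consider $n$ stores with
$$y_t=\tfrac13y_{t-1}+\omega_t+u_t,\qquad u_t\in[0,\tfrac13]^n.$$
Here $\omega_1=0$, the later $\omega_t$ are uniform on $[-1,1]^n$, and the stage cost is $\frac14\|u_t\|_1+\|y_t\|_1$. The states remain in $[-2,2]^n$. To obtain standard form, write $y=y^+-y^-$ with $y^++y^-\le3$, and add slack variables.

The problem separates by coordinates. In one coordinate, induction gives $|V_t'|\le\frac12$. So the unique optimal decision raises a negative stock towards zero as far as capacity allows. For $t<T$ and almost every $|y|<2$,
$$V_t''(y)=\tfrac1{18}\big[Q_{t+1}'(y/3+1)-Q_{t+1}'(y/3-1)\big]\in\big[\tfrac19,\tfrac16\big].$$
For $1<t<T$, the optimal state has no zero coordinate with probability at least $(5/6)^n$. On this event it has density at most $2^{-n}$, and its signs determine the basis.

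Thus A.1–A.6 hold, $\mathcal E>0$ and $m^*=1$. For these stages, $\mathbb Ez_t$ and $\mathbb Ez_t^\theta$ lie between positive constants depending only on $n$. For SDDP, $\mathcal N$ is therefore at least of order $T^{2+n/2}$. For the sweep with $w_t=1$ and $\eta=1/T$, it is of order $T^{1+n/2}$ under either kind of sampling.

## 5 Conclusions

Under our assumptions, the leading error of sampling-based decomposition satisfies a backward recursion of its own. The data of this recursion are the distribution of the optimal trajectory, the curvature of the cost-to-go functions, and the schedule. The recursion prices both freedoms in the class of [9]. Partial sampling costs something only when several bases lead to the same state. Cutting at every stage in every iteration costs a factor that grows at least linearly with the horizon.

The results are asymptotic in $K$ for a fixed problem, and the comparisons count cuts and ignore the cost of forward passes. The forward pass must sample the continuous distribution, so a fixed finite sample average approximation is not covered. Neither are state dimensions one and two, or CUPPS in its original form with cuts made in the forward pass. When $\mathcal E=0$, we show that the error is $o(K^{-2/n})$ but do not determine its order.
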